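# A Monte Carlo Barrier for Learning Long-term Statistics from Filtered Windows of High-Dimensional Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Closure models are trained on filtered samples of a chaotic system and then run to estimate its long-term statistics. Wang et al. argued that this takes more data than averaging the samples directly. Their lower bound, however, concerns the uniform error of one estimator of a memoryless closure. We prove lower bounds for the statistic itself. They hold for every method whose data are $N$ independent filtered trajectory windows, including history-aware, stochastic and a posteriori trained closures.

We consider smooth finite-dimensional systems with an ergodic non-atomic invariant measure, and allow damped unresolved variables to be appended. Suppose that the correlation dimension exceeds the number of scalars in a window by more than four, and that the gradient of the observable does not vanish identically on the filtered attractor. Then the minimax mean squared error has the Monte Carlo order $1/N$ in every smooth neighborhood of the system, although the data are noiseless. If the system also relaxes exponentially and uniformly under perturbation, as mixing hyperbolic attractors of diffeomorphisms do, then unfiltered samples give $N^{-2+\varepsilon}$ in a sufficiently smooth neighborhood.

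With no dimension assumption, we also find the exact local minimax constant among smooth conjugates that move only a set of small measure. An explicit stochastic closure approaches this constant in asymptotic variance, and in examples it beats direct averaging by an arbitrarily large factor.

## 1 Introduction

Coarse graining replaces an expensive simulation by a model on fewer variables. In a chaotic system individual trajectories soon become unpredictable, so the model is judged by its long-term statistics. A learned closure is usually fitted to short pieces of fully-resolved trajectories that have been filtered onto the coarse grid. Those same pieces could simply be averaged. This raises the question of how much a closure can gain from them.

The closest work is that of Wang et al. [1]. They study the conditional-mean closure, which goes back to Langford and Moser [2]. For its Lipschitz least-squares estimate they give a uniform-norm lower bound of order $N^{-1/(d_0+2)}$, where $d_0$ is the dimension of the filtered attractor. They compare this with the error $N^{-1/2}$ of a sample mean, and advocate learning the fully-resolved solution operator instead. The two rates measure different errors, since an inaccurate closure may still have accurate statistics. The bound also covers only one training method. History-aware closures and a posteriori losses are left open there.

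Later work studies the loss of variance under deterministic trajectory losses [3], the irreducible forecast error caused by non-uniqueness [4], and finite-time error bounds for kernel closures [5]. Embedding theory determines how many generic measurements make a system predictable [6, 7]. We know of no earlier lower bound, valid for all learners, on the filtered data needed to estimate a long-term statistic of a smooth deterministic system. Standard statistical bounds do not apply directly, because the data have no noise and their law need not have a density.

**Our Approach:** We treat the closure training set as a statistical experiment and bound everything that can be computed from it.

- If the attractor has large enough dimension compared with the window, no learner improves on the Monte Carlo rate for a non-degenerate observable. This holds even when the system is known up to one real parameter (Theorem 2.1).
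- Under uniform exponential relaxation and enough smoothness, unfiltered data nearly double the exponent (Theorem 2.2). This separates closure learning from operator learning on one class of systems and in one error measure.
- In a class without derivative bounds, we find the exact constant and approach it with a closure model (Theorem 2.3). For typical coordinates, we determine when this constant is positive, apart from at most two window lengths (Theorem 2.4).

Several ingredients are borrowed. The first theorem combines Sobolev estimates for typical projections [10], the square-root inequality of Lions and Villani [11], and polynomial perturbations from embedding theory [12]. The second uses an Occam argument [14]. For windows of two frames, the constant in the third is the efficiency bound of Peng and Schick [8] for random pairs with equal marginals, and our reweighting is in the spirit of [9]. What we add there is that deterministic conjugates of any given system already force this bound. The proof copies a random process onto a Rokhlin tower, as in Ornstein theory [13]. The vanishing half of the last theorem adapts the probabilistic Takens theorem [6].

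## 2 Results

We first fix the setting. We then state the lower bound, the separation from unfiltered data, and the exact constant. Proofs are in the Supplementary Information.

### 2.1 Background

**System and statistic.** The fully-resolved state lies in $\mathbb R^D$. One time step is a $C^\infty$ diffeomorphism $T$ from a neighborhood of a compact set $\Omega=T\Omega$ onto its image. The main example is the time-$h$ map of a discretized equation $\partial_tu=\mathcal Au$. Throughout, $\mu$ is an ergodic, non-atomic, $T$-invariant probability measure with support $\Omega$.

The filter $\mathcal F:\mathbb R^D\to\mathbb R^n$ is linear and onto. We fix a linear right inverse $\iota$, which represents interpolation from the coarse grid. For a bounded smooth $f:\mathbb R^n\to\mathbb R$, the long-term statistic is
$$\theta=\int f(\mathcal Fu)\,d\mu(u).$$

**Windows and learners.** Fix $k\ge1$. A *window* is
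$$y=(y_0,\dots,y_k),\qquad y_j=\mathcal FT^ju,\quad u\sim\mu,$$
and $P$ denotes its law. A *learner* is any measurable function $\hat\theta$ of $N$ independent windows. Internal randomness cannot lower its mean squared error, by Jensen's inequality.

This definition includes training any closure with any loss computed from the windows, and then running it for any length of time. For a class $\mathcal C$ of systems, each with its own statistic $\theta$, put
$$\mathcal R_N(\mathcal C)=\inf_{\hat\theta}\ \sup_{\mathcal C}\ \mathbb E(\hat\theta-\theta)^2 .$$
Direct averaging of all frames has mean squared error $\sigma_k^2/N$, where
$$\sigma_k^2=\operatorname{Var}_P\bar f,\qquad \bar f(y)=\frac1{k+1}\sum_{j=0}^kf(y_j).$$

**Nearby systems.** Append $n$ unresolved variables $z$ with the damped dynamics $z\mapsto e^{-h}z$, where $h>0$. This changes neither the data nor the statistic, and we keep the names $T,\Omega,\mu,\mathcal F$. For $q\in C_c^\infty(\mathbb R^D;\mathbb R^n)$ define
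$$\Phi_q(u,z)=\big(u+\iota q(u-\iota z),\ z+q(u-\iota z)\big).$$
This map preserves $u-\iota z$. Hence $\Phi_q\Phi_{q'}=\Phi_{q+q'}$, and $\Phi_q$ is a diffeomorphism.

Let $\Sigma_q$ be the system $\Phi_qT\Phi_{-q}$ with invariant measure $(\Phi_q)_\#\mu$. It is smoothly conjugate to the original, so it inherits hyperbolicity, mixing and physicality of the measure whenever these hold. The filter stays fixed. The windows and the statistic of $\Sigma_q$ are
$$y_j=(\mathcal F+q)(T^jx),\quad x\sim\mu,\qquad\quad \theta_q=\int f(\mathcal Fx+q(x))\,d\mu(x).\tag{1}$$

Let $\mathcal Q$ be the finite-dimensional space of polynomial maps $\mathbb R^D\to\mathbb R^n$ of degree at most $3k+2$, multiplied by a fixed cutoff equal to one near $\Omega$. "Almost every $q$" refers to Lebesgue measure on $\mathcal Q$.

### 2.2 Learning from Filtered Data

**Theorem 2.1 (Monte Carlo Barrier).** *Let $m=n(k+1)$. Assume that $\nabla f$ does not vanish identically on $\mathcal F(\Omega)$ and that*
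$$\iint|x-x'|^{-(m+4)}\,d\mu(x)\,d\mu(x')<\infty.\tag{2}$$
*Then there is $\psi\in C_c^\infty(\mathbb R^D;\mathbb R^n)$ with the following property. For almost every sufficiently small $q\in\mathcal Q$ and almost every sufficiently small $t_0$, there is $c>0$ such that*
$$\liminf_{N\to\infty}N\,\mathcal R_N\big(\{\Sigma_{q+t\psi}:|t-t_0|\le\eta\}\big)\ge c\qquad\text{for every }\eta>0 .$$
*In particular, $\mathcal R_N\asymp1/N$ on the conjugates of $T$ in any $C^\infty$ neighborhood of $T$.*

*If $T$ is the time-$h$ map of a smooth vector field $\mathcal A$, the same holds when every frame is accompanied by its exact filtered tendency $\mathcal F\mathcal Au$, provided that (2) holds with $m=2n(k+1)$.*

**Remark.** (i) Condition (2) holds when the lower correlation dimension of $\mu$ exceeds $m+4$. Hyperbolicity and mixing are not needed, and $\mu$ may be fractal.

(ii) For flows, the proof chooses $\psi$ so that the coarse-grid solver $v\mapsto\mathcal F\mathcal A(\iota v)$ is the same for all $t$. The learner may therefore know this solver exactly. Thus the theorem covers the commutator labels $(\mathcal F\mathcal A-\mathcal A\mathcal F)u$ of [1], as well as unlimited pre-training on coarse-grid simulations.

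### 2.3 Learning from Unfiltered Data

We next show that filtering is what causes the barrier.

**Assumption (R).** There are a bounded open set $U\supset\Omega$ with smooth boundary and constants $r_0\ge1$, $\eta_0>0$, $C$ and $\lambda\in(0,1)$ such that the following holds. Every smooth $T'$ with $\|T'-T\|_{C^{r_0}(\bar U)}\le\eta_0$ maps $\bar U$ into $U$ and has a unique physical measure $\mu_{T'}$ there, with $\mu_T=\mu$. For any two such maps and all $\ell\ge0$,
$$\Big|\int f\circ\mathcal F\circ(T'')^\ell\,d\mu_{T'}-\int f\circ\mathcal F\,d\mu_{T''}\Big|\le C\lambda^\ell .$$

For topologically mixing hyperbolic attractors of diffeomorphisms, this is a standard consequence of spectral stability (Appendix A). For an integer $r\ge r_0$, let $\mathcal U_r$ be the class of smooth $T'$ with $\|T'-T\|_{C^r(\bar U)}\le\eta_0$.

**Theorem 2.2 (Separation from Operator Learning).** *Assume (R). For every $\varepsilon>0$ there are $r$ and an estimator based on $N$ independent unfiltered pairs $(u_i,T'u_i)$, $u_i\sim\mu_{T'}$, such that*
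$$\sup_{T'\in\mathcal U_r}\mathbb E(\hat\theta-\theta)^2=O(N^{-2+\varepsilon}).$$
*If the hypotheses of Theorem 2.1 also hold, then filtered windows give $\mathcal R_N(\mathcal U_r)\asymp N^{-1}$ on the same class.*

**Remark.** Accuracy $\delta$ thus costs order $\delta^{-2}$ filtered samples, but only slightly more than $\delta^{-1}$ unfiltered ones. The estimator fits the solution operator and reports the statistic of the fitted map. Conditions (R) and (2) both hold, for example, for a hyperbolic automorphism of a torus of dimension greater than $m+4$, embedded as an attractor.

### 2.4 The Exact Value of a Closure Training Set

Write $y_-=(y_0,\dots,y_{k-1})$ and $y_+=(y_1,\dots,y_k)$. For bounded Borel $\varphi$, we call $\Delta\varphi(y)=\varphi(y_+)-\varphi(y_-)$ a *coboundary*. It has mean zero for every stationary system. Define
$$V_k=\inf_\varphi\ \operatorname{Var}_P\big(f(y_0)+\Delta\varphi(y)\big),\qquad \mathcal C_\eta=\{\Sigma_q:\ q\in C_c^\infty,\ \mu(q\ne0)\le\eta\}.$$
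Each $f(y_j)-f(y_0)$ is a coboundary. We may therefore replace $f(y_0)$ by $f(y_k)$ or $\bar f$ in this definition, and $V_k\le\sigma_k^2$.

**Theorem 2.3 (Exact Constant).** *The following hold for every system in Section 2.1.*

*(i) For every $\eta\in(0,1)$ we have $\liminf_N N\mathcal R_N(\mathcal C_\eta)\ge V_k$. Moreover,*
$$\lim_{\eta\to0}\ \limsup_{N\to\infty}N\mathcal R_N(\mathcal C_\eta)=V_k .$$

*(ii) For every $\varepsilon>0$ there is a finite partition of $\mathbb R^n$ for which the stochastic closure of Section 4 has a long-run average $\hat\theta$ satisfying $\sqrt N(\hat\theta-\theta)\Rightarrow\mathcal N(0,v)$, with $v\le V_k+\varepsilon$.*

The ratio $\sigma_k^2/V_k$ is therefore the best possible saving in data over direct averaging, in this local minimax sense. To bound it, let $\rho$ be the supremum of $|\operatorname{Corr}(\alpha(y_0),\beta(y_1))|$ over square-integrable functions $\alpha,\beta$. Let $d=\inf\{\dim_HX:\mu(X)=1\}$ be the Hausdorff dimension of $\mu$.

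**Theorem 2.4 (Size of the Saving).**

*(i) For every system in Section 2.1, $(1-\rho^2)\sigma_1^2\le V_1\le\sigma_1^2$.*

*(ii) Assume that the level sets of $f$ are Lebesgue null. For almost every $q\in\mathcal Q$, the constant $V_k$ of $\Sigma_q$ is positive if $n(k+1)<d$, and zero if $nk>d$.*

**Remark.** Part (i) turns non-uniqueness of the closure target into a data bound. Suppose that a fraction $\gamma$ of the variance of every function of the next frame is unpredictable from the present frame. Then no learner using pairs of frames saves more than a factor $1/\gamma$.

Part (ii) shows that Theorem 2.1 needs a dimension hypothesis. When $nk>d$, no constant $c$ independent of $\eta$ exists there (Appendix E).

**Example.** Let $M(a,b)=(b,3b-a)$ on the two-torus. Let $T=M\times M$ act on the angles $(a,b,a',b')$, with Haar measure. Embed the four-torus in $\mathbb R^8$ by sines and cosines, and contract the radii. This is a mixing hyperbolic attractor.

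Let $\mathcal F$ keep the six coordinates of $a,b,a'$. The next frame contains $b'$, which is independent of the present frame, so the closure target is multi-valued. Take $f=\cos2\pi a+\epsilon\cos2\pi a'$ on the attractor, with $\epsilon>0$. For $k=1$,
$$\bar f=\tfrac12(\cos2\pi a+\cos2\pi b)+\tfrac\epsilon2(\cos2\pi a'+\cos2\pi b').$$
The first term is an $L^2$ limit of coboundaries, because $M$ is ergodic and fully observed. The second is orthogonal to all coboundaries, because its conditional means given $y_0$ and given $y_1$ are the same function of the frame. Hence
$$\sigma_1^2=(1+\epsilon^2)/4,\qquad V_1=\epsilon^2/4 .$$
The saving $1+\epsilon^{-2}$ takes every value in $(1,\infty)$. For $f=\cos2\pi a'$ it equals one, so direct averaging is exactly optimal.

## 3 Discussions

These results show how far the data-inefficiency claim of [1] can be carried over to long-term statistics. In scope it can be strengthened: under (2), no architecture, loss or use of history within the window beats the Monte Carlo rate. In magnitude it cannot. A closure attains that rate, and does strictly better than direct averaging whenever $V_k<\sigma_k^2$. The advantage of operator learning in Theorem 2.2 comes from keeping the unresolved variables in the data.

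**Scope and Limitations.** Samples are independent, as in the lower bound of [1], and we count samples rather than simulation time. Along one contiguous trajectory coboundaries telescope, so the saving in Theorem 2.3 does not carry over to that design. Learners that evaluate the fine-grid equation, including physics-informed ones, are outside the lower bounds.

The constant in Theorem 2.1 is not explicit, and the exact constant in Theorem 2.3 is proved for a class without derivative bounds. The estimator in Theorem 2.2 uses exhaustive search and runs at full resolution, so it gives no guarantee for coarse-grid rollouts. We have not verified (2) or (R) for a particular fluid equation.

**Future Work.** The range $nk\le d\le n(k+1)$ in Theorem 2.4 remains open. We also do not know whether the margin of four in (2) can be reduced, or when $V_k$ remains the exact constant under derivative bounds.

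## 4 Methods

### Balanced Resampling Closure

Fix a finite Borel partition of $\mathbb R^n$. The *label* $[v]$ of a block $v$ of $k$ frames is its sequence of cells. For a window $y$, let
$$e(y)=\mathbf 1_{[y_+]}-\mathbf 1_{[y_-]},$$
a vector indexed by labels. Write $y^1,\dots,y^N$ for the training windows and $e_i=e(y^i)$.

1. **Training.** Compute $\bar e=N^{-1}\sum_ie_i$ and $\hat\Gamma=N^{-1}\sum_ie_ie_i^\top$. Set $w_i=1-e_i^\top\hat\Gamma^\dagger\bar e$, where $\dagger$ denotes the pseudoinverse.
2. **Simulation.** Start from $y^1_-$. If the last $k$ states form the block $v$, choose an index $i$ with $[y^i_-]=[v]$, with probability proportional to $w_i$. The next state is $y^i_k$.
3. **Output.** Report the long-run average of $f$. If some weight is not positive, report zero.

Subtracting the prediction of a coarse solver from the next state puts this rule in the usual additive form. Since $\bar e$ lies in the range of $\hat\Gamma$, the weights satisfy
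$$\sum_iw_ie_i=0.\tag{3}$$
In words, the weight entering each label equals the weight leaving it.

## Supplementary Information

Appendix A collects notation and known results. Appendices B–E prove Theorems 2.1–2.4 in order.

## A Notations and Auxiliary Results

For a smooth map $G:\mathbb R^D\to\mathbb R^n$, put $W_G(x)=(G(T^jx))_{j=0}^k\in\mathbb R^m$. When tendencies are observed, we append the entries $DG(T^jx)\mathcal A(T^jx)$. The map $W_G$ is linear in $G$. By (1), one sample from $\Sigma_q$ is $W_{\mathcal F+q}(x)$ with $x\sim\mu$.

We write $\mathcal E_s(\nu)=\iint|x-x'|^{-s}d\nu\,d\nu$. Since $\mu$ is ergodic and non-atomic, $\mu$-almost every point is non-periodic.

**Lemma A.1 (van Trees inequality [17]).** *Let $p(t,y)$ be a family of probability densities that is absolutely continuous in $t$ for almost every $y$. Suppose that $I(t)=\int(\partial_tp)^2/p$ is integrable on $[t_0-a,t_0+a]$. On this interval put $\omega(t)=a^{-1}\cos^2(\pi(t-t_0)/2a)$. For every $C^1$ function $\vartheta$ and every estimator based on $N$ independent samples,*
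$$\int\mathbb E_t(\hat\theta-\vartheta(t))^2\,\omega\,dt\ \ge\ \frac{(\int\vartheta'\omega\,dt)^2}{N\int I\omega\,dt+\pi^2/a^2}.$$

**Lemma A.2 (Lions–Villani [11]).** *If $g\in H^2(\mathbb R)$ is nonnegative and compactly supported, then $\|(g')^2/g\|_{L^2}\le3\|g''\|_{L^2}$. The quotient is taken to be zero where $g=0$.*

*Proof.* For $\delta>0$, integration by parts gives
$$\int\frac{(g')^4}{(g+\delta)^2}=3\int\frac{(g')^2g''}{g+\delta}.$$
Apply Cauchy–Schwarz and let $\delta\downarrow0$. ∎

We also use the following facts.

- **Rokhlin's lemma** [13]. For every $\ell\ge1$ and $\gamma>0$ there is a Borel set $B\subset\Omega$ such that $B,TB,\dots,T^{\ell-1}B$ are disjoint and have total measure greater than $1-\gamma$.
- **Metric entropy** [18]. A bounded set of $C^r$ maps on a bounded smooth domain in $\mathbb R^p$ has a uniform $\delta$-net of log-cardinality $O(\delta^{-p/r})$.
- **Wielandt's inequality** [19]. Let $\mathsf B$ be a symmetric form with $a\|x\|^2\le\mathsf B(x,x)\le b\|x\|^2$, where $a>0$. If $x\perp x'$, then $|\mathsf B(x,x')|\le\frac{b-a}{b+a}\mathsf B(x,x)^{1/2}\mathsf B(x',x')^{1/2}$.
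- **Local dimension** [20, Ch. 10]. If every set of positive $\mu$-measure has Hausdorff dimension at least $d$, and $s<d$, then $\sup_{r>0}r^{-s}\mu(B(x,r))<\infty$ for $\mu$-almost every $x$.

**Assumption (R) for hyperbolic attractors.** Near a mixing hyperbolic attractor, the push-forward operators of all nearby smooth diffeomorphisms act on one Banach space of distributions. This space contains the smooth densities supported near the attractor, and
$$\|(T')^\ell_\#\nu-\nu(1)\mu_{T'}\|\le C\lambda^\ell\|\nu\|$$
holds uniformly in $T'$. See [15, Theorems 2.3 and 2.6] for Anosov maps and [16, Chs. 5 and 7] for attractors. Taking $\ell=0$ and a fixed smooth probability density $\nu$ bounds $\|\mu_{T'}\|$ uniformly. Applying the estimate to $T''$ with $\nu=\mu_{T'}$ then gives (R). The proofs below use only (R) itself.

## B Proof of Theorem 2.1

**Intuition of the Proof.** A typical low-dimensional image of a high-dimensional measure has a regular density. Four spare dimensions give two derivatives in $L^2$, including derivatives in the parameter $t$. By Lemma A.2, two derivatives control the Fisher information even where the density vanishes. The unresolved variables therefore act like observation noise.

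Let $q$ be a standard Gaussian vector in $\mathcal Q$, for any fixed inner product. Its null sets are the Lebesgue null sets.

**Lemma B.1.** *Every non-periodic $x_0\in\Omega$ is the center of a ball on which, for some $c>0$ and all $\xi\in\mathbb R^m$,*
$$\operatorname{Var}\big(\xi\cdot(W_q(x)-W_q(x'))\big)\ge c|\xi|^2|x-x'|^2.$$

*Proof.* The points $x_j=T^jx_0$, $0\le j\le k$, are distinct. The 2-jets of an element of $\mathcal Q$ at these points can be prescribed independently. To set the jet at $x_j$, multiply a quadratic by the cubes of $k$ affine functions, each vanishing at one of the other points but not at $x_j$.

Let $v\neq0$ and $v_j=DT^j(x_0)v\ne0$. The entries of $DW_q(x_0)v$ are $Dq(x_j)v_j$. With tendencies there are also the entries
$$D^2q(x_j)[v_j,\mathcal A(x_j)]+Dq(x_j)D\mathcal A(x_j)v_j,$$
and $\mathcal A(x_j)\ne0$ because $x_j$ is not fixed. In both cases the map $q\mapsto DW_q(x_0)v$ is onto $\mathbb R^m$.

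By compactness of spheres, the functional $q\mapsto\xi\cdot DW_q(x_0)v$ has norm at least $c_0|\xi||v|$ for some $c_0>0$. On a ball of radius $r$, take $v=x-x'$. The functional in the lemma differs from this one by $O(r|\xi||v|)$ in norm, so a small $r$ suffices. ∎

**Lemma B.2 (Fisher information of typical windows).** *Let $\nu$ be a finite measure on the intersection of $\Omega$ with such a ball, and let $\psi$ be smooth.*

*(a) If $\mathcal E_m(\nu)<\infty$, then $(W_{\mathcal F+q})_\#\nu$ is absolutely continuous for almost every $q$.*

*(b) If $\mathcal E_{m+4}(\nu)<\infty$, then for almost every $q$ there is a function $p(t,y)\ge0$ with the following properties. It is the density of $(W_{\mathcal F+q+t\psi})_\#\nu$ for almost every $t\in(-1,1)$, it is $C^1$ in $t$ for almost every $y$, and*
$$\int_{-1}^1\int_{\mathbb R^m}\frac{(\partial_tp)^2}{p}\,dy\,dt<\infty .$$

*Proof.* Let $\hat p(t,\xi)$ be the Fourier transform of $(W_{\mathcal F+q+t\psi})_\#\nu$. Then
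$$\partial_t^j\hat p(t,\xi)=\int(-i\xi\cdot W_\psi(x))^j\,e^{-i\xi\cdot W_{\mathcal F+t\psi}(x)}\,e^{-i\xi\cdot W_q(x)}\,d\nu(x).$$
Expand the squared modulus and average over $q$. Lemma B.1 gives
$$\mathbb E_q|\partial_t^j\hat p(t,\xi)|^2\le C|\xi|^{2j}\iint e^{-c|\xi|^2|x-x'|^2/2}\,d\nu(x)\,d\nu(x').$$
Integrating in $\xi$, we obtain, uniformly in $t$,
$$\mathbb E_q\int|\partial_t^j\hat p(t,\xi)|^2d\xi\le C\,\mathcal E_{m+2j}(\nu).$$
The case $j=0$, $t=0$ proves (a) by Plancherel's theorem.

For (b), use $j=0,1,2$ and integrate over $|t|<2$. For almost every $q$ the density exists, and $p$, $\partial_tp$ and $\partial_t^2p$ belong to $L^2((-2,2)\times\mathbb R^m)$. For almost every $y$, the function $p(\cdot,y)$ is thus a nonnegative element of $H^2(-2,2)$. We take its $C^1$ representative.

Choose a smooth cutoff $\zeta\ge0$ supported in $(-2,2)$ and equal to one on $[-1,1]$. Apply Lemma A.2 to $\zeta\,p(\cdot,y)$, square, and integrate in $y$. This shows that $(\partial_tp)^2/p\in L^2((-1,1)\times\mathbb R^m)$. The function has bounded support, so it is integrable. ∎

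**Formal Proof.**

*Step 1: Choice of the perturbation.* The set $\{x\in\Omega:\nabla f(\mathcal Fx)\ne0\}$ is relatively open and non-empty, so it has positive measure. The subspace $\iota\mathbb R^n$ is $\mu$-null by (2). Choose a non-periodic point $x_0$ in the first set and outside the second.

Take a ball $B$ around $x_0$ so small that:

- it misses $\iota\mathbb R^n$;
- $\nabla f(\mathcal Fx)\cdot\nabla f(\mathcal Fx_0)>0$ for $x\in B$;
- the sets $B_j=T^{-j}(B\cap\Omega)$, $0\le j\le k$, are disjoint;
- each $B_j$ lies in the ball given by Lemma B.1 at $T^{-j}x_0$.

Let $\psi=\chi\,\nabla f(\mathcal Fx_0)$, where $0\le\chi\in C_c^\infty(B)$ and $\chi(x_0)=1$. The function $\vartheta(t)=\theta_{q+t\psi}$ is smooth, and
$$\vartheta'(t)=\int\nabla f(\mathcal Fx+q(x)+t\psi(x))\cdot\psi(x)\,d\mu(x).$$
This is positive at $(q,t)=(0,0)$, and hence for all small $q$ and $t$.

The map $\Phi_{t\psi}$ is the identity near $\iota\mathbb R^n\times\{0\}$. For flows, the coarse-grid solver of $\Sigma_{q+t\psi}$ therefore does not depend on $t$.

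*Step 2: Finite information.* Along with each sample $W_{\mathcal F+q+t\psi}(x)$, tell the learner which $B_j$, if any, contains $x$. This can only lower the minimax risk.

Outside $\bigcup_jB_j$ we have $W_\psi=0$, so that part of the law does not depend on $t$. Apply Lemma B.2(b) to each $\mu|_{B_j}$. For almost every $q$, the enlarged observation has Fisher information
$$I(t)=\sum_{j=0}^k\int\frac{(\partial_tp_j)^2}{p_j}\,dy,\qquad I\in L^1(-1,1).$$

*Step 3: The bound.* Let $t_0$ be a small Lebesgue point of $I$. For all small $\eta$, the prior of Lemma A.1 with $a=\eta$ satisfies $\int I\omega\le2I(t_0)+1$ and $\int\vartheta'\omega\ge\vartheta'(t_0)/2$. Hence
$$\liminf_NN\mathcal R_N\ge\frac{\vartheta'(t_0)^2}{8I(t_0)+4}>0 .$$
The risk is nondecreasing in $\eta$, so the bound holds for all $\eta$.

Every $C^\infty$ neighborhood of $T$ contains such a family. Direct averaging gives the matching upper bound $\|f\|_\infty^2/N$. ∎

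## C Proof of Theorem 2.2

*Step 1: The estimator.* Let $L\ge2$ be a common Lipschitz constant of the maps in $\mathcal U_{r_0}$. Put
$$\ell=\Big\lceil\frac{\log N}{\log(1/\lambda)}\Big\rceil,\qquad\delta=\frac{L^{-\ell}}N,\qquad b=1+\frac{\log L}{\log(1/\lambda)}.$$
Then $\delta\ge N^{-b}/L$, and $b$ does not depend on $r$. Choose a uniform $\delta$-net $\mathcal M\subset\mathcal U_r$ with $\log|\mathcal M|\le C_rN^{b(D+n)/r}$.

Let $\hat T$ be the first element of $\mathcal M$ with $|\hat Tu_i-T'u_i|\le\delta$ for all $i$. One exists because $\mathcal M$ is a net. With $g=f\circ\mathcal F$, report $\hat\theta=\int g\,d\mu_{\hat T}$.

*Step 2: One-step error.* Put $\kappa=(\log|\mathcal M|+2\log N)/N$. A fixed $T''$ with $\mu_{T'}(|T''-T'|>\delta)>\kappa$ passes the test with probability at most $e^{-N\kappa}$. By a union bound, the set $E=\{|\hat T-T'|>\delta\}$ satisfies $\mu_{T'}(E)\le\kappa$ with probability at least $1-N^{-2}$.

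*Step 3: Error of the statistic.* Work on this event. By invariance, the points $u,T'u,\dots,(T')^{\ell-1}u$ all avoid $E$, except for $u$ in a set of $\mu_{T'}$-measure at most $\ell\kappa$. When they avoid $E$, induction gives
$$|\hat T^\ell u-(T')^\ell u|\le\delta(1+L+\dots+L^{\ell-1})\le1/N .$$
Using (R) and $\theta=\int g\circ(T')^\ell d\mu_{T'}$, we obtain
$$|\hat\theta-\theta|\le C\lambda^\ell+2\|f\|_\infty\ell\kappa+\operatorname{Lip}(g|_{\bar U})/N=O\big(N^{-1+b(D+n)/r}\log^2N\big).$$
The complementary event contributes $O(N^{-2})$ to the mean squared error. Taking $r>2b(D+n)/\varepsilon$ proves the first claim.

For small $q$ and $t$, the map of $\Sigma_{q+t\psi}$ lies in $\mathcal U_r$ and has physical measure $(\Phi_{q+t\psi})_\#\mu$. The second claim therefore follows from Theorem 2.1 and direct averaging. ∎

## D Proof of Theorem 2.3

Call a law $Q$ on $(\mathbb R^n)^{k+1}$ *balanced* if the laws $Q_-$ and $Q_+$ of $y_-$ and $y_+$ agree. Such a $Q$ is the window law of a stationary Markov chain of order $k$, whose transition kernel is the conditional law of $y_k$ given $y_-$. Write $\theta[Q]=\int f(y_0)\,dQ$. All distances between laws in this appendix are in total variation.

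**Intuition of the Proof.** We overwrite the observations on many thin columns of a Rokhlin tower with independent paths of a Markov chain. The result is a smooth deterministic system. Yet $N$ samples almost never visit the same column twice, so they cannot reveal that it is deterministic.

**Lemma D.1 (Realization).** *Let $Q$ be balanced, $\alpha\in(0,1)$, $\delta>0$ and $N\ge1$. Put $P'=(1-\alpha)P+\alpha Q$. There is a random $q\in C_c^\infty$ such that:*

*(a) with probability at least $1-\delta$, we have $\mu(q\ne0)\le\alpha+\delta$ and $|\theta_q-\theta[P']|\le\delta$;*

*(b) if $q$ is drawn once and then $N$ windows are drawn from $\Sigma_q$, their joint law is within $\delta$ of $(P')^{\otimes N}$.*

*Proof.* Take a Rokhlin tower of height $\ell>k$ and measure greater than $1-\gamma$. Split its base into $J$ sets of equal measure. Shrink these to compact sets $K_1,\dots,K_J$, so that the columns $\bigcup_{0\le i<\ell}T^iK_c$ still have total measure greater than $1-2\gamma$. Each column has measure at most $1/J$.

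The compact sets $T^iK_c$ are disjoint. Choose functions $\chi_{c,i}\in C_c^\infty$ with disjoint supports and with $\chi_{c,i}=1$ on $T^iK_c$. Independently for each $c$, draw a Bernoulli($\alpha$) variable $\xi_c$ and an independent path $Z^c$ of the stationary chain with window law $Q$. Set
$$q(x)=\sum_{c=1}^J\xi_c\sum_{i=0}^{\ell-1}\chi_{c,i}(x)\,(Z_i^c-\mathcal Fx).$$
On $T^iK_c$, the map $\mathcal F+q$ equals $Z_i^c$ if $\xi_c=1$, and equals $\mathcal F$ otherwise.

The measure of $\{q\neq0\}$ is at most $2\gamma$ plus the total measure of the selected columns. The latter has mean at most $\alpha$ and variance at most $1/J$.

The contributions of the columns to $\theta_q$ are independent, and each is bounded by $\|f\|_\infty/J$. Their sum has mean $\theta[P']+O(\gamma)$ and variance $O(1/J)$. The rest of $\Omega$ contributes $O(\gamma)$. Chebyshev's inequality gives (a) for small $\gamma$ and large $J$.

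For (b), draw $x_1,\dots,x_N\sim\mu$ independently of $q$. Except with probability
$$N(2\gamma+k/\ell)+N^2/J,$$
these points lie in distinct columns and avoid the top $k$ levels. Given such points, the windows are independent, with laws $(1-\alpha)\delta_{W_{\mathcal F}(x_i)}+\alpha Q$. Using these conditional laws for all configurations of points would produce exactly $(P')^{\otimes N}$. Choose $\gamma$, $\ell$ and $J$ so that the displayed probability is below $\delta$. ∎

**Lemma D.2 (Balancing).** *If $Q_-$ and $Q_+$ are at distance $\beta$, then some balanced law is within $k\beta$ of $Q$.*

*Proof.* Assume $\beta>0$, and write $Q_+-Q_-=\beta(\kappa_+-\kappa_-)$ with probability measures $\kappa_\pm$. Concatenate a block drawn from $\kappa_+$ with a block drawn from $\kappa_-$. The resulting $2k$ frames contain $k$ windows, with laws $Q^1,\dots,Q^k$. By telescoping, $\sum_j(Q^j_+-Q^j_-)=\kappa_--\kappa_+$. Hence $(Q+\beta\sum_jQ^j)/(1+k\beta)$ is balanced, and it is within $k\beta$ of $Q$. ∎

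### D.1 Proof of the first claim

*Step 1: The hardest direction.* For the lower bound we may assume $V_k>0$. Let $s$ be the component of $f(y_0)-\theta$ orthogonal to all coboundaries in $L^2(P)$. Then
$$\mathbb E_Ps=0,\qquad\mathbb E_Ps^2=\mathbb E_P[s\,f(y_0)]=V_k,$$
and the signed measure $sP$ has equal marginals on $y_-$ and $y_+$.

For each fixed $\epsilon>0$,
$$\sqrt N\,\mathbb E_P|s|\mathbf 1_{|s|>\epsilon\sqrt N}\le\epsilon^{-1}\mathbb E_Ps^2\mathbf 1_{|s|>\epsilon\sqrt N}\to0 .$$
Let $\epsilon=\epsilon_N$ tend to zero slowly enough, and let $s_N$ be $s\mathbf 1_{|s|\le\epsilon_N\sqrt N}$ minus its mean. Then
$$\|s_N\|_\infty=o(\sqrt N),\qquad\|s_N-s\|_{L^1}=o(N^{-1/2}),\qquad\|s_N-s\|_{L^2}\to0 .$$

*Step 2: Realization by deterministic systems.* Fix $A>0$ and put $\alpha=\eta/2$. All estimates below are uniform in $|t|\le A/\sqrt N$. For large $N$,
$$Q_t=(1+ts_N/\alpha)P,\qquad P_t=(1+ts_N)P=(1-\alpha)P+\alpha Q_t$$
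are probability measures. The two marginals of $Q_t$ differ by $O(|t|\,\|s_N-s\|_{L^1})=o(1/N)$.

Balance $Q_t$ by Lemma D.2, and apply Lemma D.1 with $\delta=1/N$. We obtain a random system whose $N$ windows have a joint law within $o(1)$ of $P_t^{\otimes N}$. With probability $1-o(1)$, this system belongs to $\mathcal C_\eta$ and its statistic is within $O(1/N)$ of
$$\vartheta(t)=\theta[P_t]=\theta+tc_N,\qquad c_N=\mathbb E_P[s_Nf(y_0)]\to V_k .$$

*Step 3: Transfer of the risk.* Let $\hat\theta$ have maximal risk $R$ over $\mathcal C_\eta$. Project it onto the interval $\{\vartheta(t):|t|\le A/\sqrt N\}$ to obtain $\tilde\theta$. This does not increase its distance to any $\vartheta(t)$.

Moreover, $N(\tilde\theta-\vartheta(t))^2\le4A^2c_N^2$, which is bounded. Events of probability $o(1)$ and changes of law of size $o(1)$ therefore affect its expectation by $o(1)$. Step 2 and the triangle inequality in $L^2$ give
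$$N\,\mathbb E_{P_t^{\otimes N}}(\tilde\theta-\vartheta(t))^2\le\big(\sqrt{NR}+o(1)\big)^2+o(1).$$

The Fisher information of $P_t$ is $\mathbb E_P[s_N^2/(1+ts_N)]=V_k+o(1)$. Lemma A.1 with $t_0=0$ and $a=A/\sqrt N$ now yields
$$\liminf_NN\mathcal R_N(\mathcal C_\eta)\ge\frac{V_k^2}{V_k+\pi^2/A^2}.$$
Let $A\to\infty$.

*Step 4: The upper bound.* For bounded $\varphi$, the sample mean of $f(y_0)+\Delta\varphi$ is unbiased for every stationary system. Window laws in $\mathcal C_\eta$ are within $(k+1)\eta$ of $P$. Hence
$$N\mathcal R_N(\mathcal C_\eta)\le\operatorname{Var}_P(f(y_0)+\Delta\varphi)+C_\varphi\,\eta .$$
Let $\eta\to0$ and then take the infimum over $\varphi$. ∎

### D.2 Proof of the second claim

Consider the directed graph whose edges are the pairs $([y_-],[y_+])$ of positive probability. It is strongly connected, because a typical orbit uses only these edges and visits each infinitely often.

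With probability tending to one, every edge occurs in the training set. Then $\hat\Gamma$ has the same range as $\Gamma=\mathbb E_Pee^\top$, so $\hat\Gamma^\dagger\to\Gamma^\dagger$ in probability. Also $\bar e=O_P(N^{-1/2})$, since $\mathbb E_Pe=0$. Thus all weights are positive with probability tending to one.

On this event, the indices chosen by the closure form an irreducible finite Markov chain. It moves from $i$ to an index $j$ with $[y^j_-]=[y^i_+]$, with probability proportional to $w_j$. By (3), its stationary law is proportional to $w$. Its long-run average is therefore
$$\hat\theta=\frac{\sum_iw_if(y^i_k)}{\sum_iw_i}.$$

Put $g(y)=f(y_k)-\theta$. Let $\bar g$ and $\hat c$ be the sample means of $g$ and $ge$. Then
$$\hat\theta-\theta=\frac{\bar g-\hat c^\top\hat\Gamma^\dagger\bar e}{1-\bar e^\top\hat\Gamma^\dagger\bar e}.$$
The central limit theorem and Slutsky's lemma give asymptotic normality, with variance
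$$v=\mathbb E_P\big(g-\mathbb E_P[ge]^\top\Gamma^\dagger e\big)^2=\min_\beta\mathbb E_P(g-\beta^\top e)^2 .$$
The functions $\beta^\top e$ are exactly the coboundaries of functions of the label. Along increasing partitions that generate the Borel sets, functions of the label become dense in $L^2(P_-)$. Hence $v\to V_k$. ∎

## E Proof of Theorem 2.4

### E.1 Proof of the first claim

We may assume $\rho<1$. On pairs $(\alpha,\beta)$ of centered square-integrable functions of one frame, consider the quadratic form $\mathbb E_P(\alpha(y_0)+\beta(y_1))^2$. It lies between $1-\rho$ and $1+\rho$ times $\|\alpha\|^2+\|\beta\|^2$.

For centered $\varphi$, the pairs $\frac12(f-\theta,f-\theta)$ and $(-\varphi,\varphi)$ are orthogonal in the direct sum. Wielandt's inequality gives
$$|\operatorname{Cov}(\bar f,\Delta\varphi)|\le\rho\,\sigma_1\|\Delta\varphi\|_{L^2}.$$
Thus $\operatorname{Var}(\bar f+\Delta\varphi)\ge(1-\rho^2)\sigma_1^2$. The upper bound was noted in Section 2.4. ∎

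### E.2 Proof of the second claim

*Step 1: The case $n(k+1)<d$.* If $\mu(X)>0$, then $\bigcup_jT^jX$ has full measure and the same Hausdorff dimension as $X$. Hence $\dim_HX\ge d$.

Put $m=n(k+1)$ and choose $s\in(m,d)$. Up to a null set, $\Omega$ is the union of the sets
$$X_i=\{x:\mu(B(x,r))\le ir^s\text{ for all }r>0\},\qquad i\ge1,$$
and $\mathcal E_m(\mu|_{X_i})<\infty$. Therefore $\mu$ is a countable sum of measures to which Lemma B.2(a) applies. For almost every $q$, the window law of $\Sigma_q$ is absolutely continuous.

Let $Z$ be the stationary Markov chain of order $k$ with this window law. Then $(Z_{-k},\dots,Z_k)$ has a density. Given $\varphi$, sum $g=f(y_0)-\theta_q+\Delta\varphi$ over the $k+1$ windows that contain $Z_0$. The sum is
$$\sum_{j=-k}^0f(Z_j)-(k+1)\theta_q+\varphi(Z_1,\dots,Z_k)-\varphi(Z_{-k},\dots,Z_{-1}).$$
This is $f(Z_0)$ plus a function of the other frames, and its $L^2$ norm is at most $(k+1)\|g\|_{L^2}$. Hence
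$$V_k\ge\frac1{(k+1)^2}\,\mathbb E\operatorname{Var}\big(f(Z_0)\ \big|\ Z_j,\ 0<|j|\le k\big).$$
The conditional law of $Z_0$ has a density, and the level sets of $f$ are null. The right side is therefore positive.

*Step 2: The case $nk>d$.* We follow the covering argument of [6]. Choose a $\sigma$-compact set $X\subset\Omega$ of non-periodic points that has full $\mu$-measure and zero $nk$-dimensional Hausdorff measure. Fix $x\in X$. For $x'\in X\setminus\{x\}$, the linear map
$$\Lambda_{x'}:q\mapsto\big(q(T^jx)-q(T^jx')\big)_{j=0}^{k-1}$$
is onto $\mathbb R^{nk}$. Indeed, $\mathcal Q$ interpolates arbitrary values at $2k$ distinct points, which settles the case of distinct orbits. If $x'=T^ix$ with $i\neq0$, the equations can be solved successively along the orbit.

The set $X\setminus\{x\}$ is a countable union of compact sets. On each of them, the smallest singular value of $\Lambda_{x'}$ is bounded below. Cover such a set by balls $B(x_l,r_l)$ centered in it, with $\sum_lr_l^{nk}$ arbitrarily small.

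Suppose that $|q|\le K$ and that a point of the set in $B(x_l,r_l)$ has the same first $k$ frames as $x$. Then $\Lambda_{x_l}q$ lies within $C_Kr_l$ of a fixed vector, which confines $q$ to a set of measure $O(r_l^{nk})$. Summing over $l$ shows that, for almost every $q$, no other point of $X$ has the same first $k$ frames as $x$.

The exceptional pairs $(x,q)$ form a $\sigma$-compact set, so Fubini's theorem applies. For almost every $q$, the map $x\mapsto y_-$ is injective on a Borel set of full measure. Every bounded Borel function $H(x)$ then equals some $\varphi(y_-)$ almost surely, and $\Delta\varphi=H\circ T-H$. By the mean ergodic theorem, these functions are dense among the centered functions in $L^2(\mu)$. Thus $V_k=0$. ∎

**Remark.** Step 2 uses only the smoothness of $\mathcal F$, so it also applies to $\mathcal F+t_0\psi$. By density we may take $\varphi$ bounded and continuous. The variance of $f(y_0)+\Delta\varphi$ under $\Sigma_{q+t\psi}$ is then continuous in $t$. For $nk>d$ and almost every $(q,t_0)$, the quantity $\limsup_NN\mathcal R_N$ for the family in Theorem 2.1 therefore tends to zero with $\eta$.
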